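# $L_q$ regularization of image gradients: convergence of splitting algorithms without surjectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In image deconvolution, the $L_q$ penalty ($0<q<1$) is applied to the image gradient, and $L_q$ thresholding is used inside the alternating direction method of multipliers (ADMM) or half-quadratic splitting. Zhang and Ye [1] analyzed $L_{2/3}$ thresholding when the penalty acts on the unknown itself. The gradient model lies outside that analysis and outside the standard theory of nonconvex ADMM, because the discrete gradient is not surjective. We prove that the unmodified ADMM nevertheless converges to a stationary point, from every initial point, for every sufficiently large fixed penalty. The same holds for slowly increasing unbounded penalties, and for half-quadratic splitting with suitable polynomial penalties. The edge set is always identified in finitely many steps. Isotropic and anisotropic models are both covered, and nothing is assumed about the iterates or the multipliers. For an injective blur, almost all data and almost all initial points, fixed-penalty ADMM converges linearly to a strict local minimizer.

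**Keywords:** $L_{2/3}$ regularization, Nonconvex total variation, ADMM, Half-quadratic splitting, Convergence

## 1. Introduction

We consider $L_q$ regularization with an analysis operator,

$$\min_{x\in\mathbb R^N}\ \big\{C_\lambda(x)=\|y-Ax\|^2+\lambda\|Dx-b\|_q^q\big\},\qquad 0<q<1,\ \lambda>0. \tag{1}$$

A vector $u\in\mathbb R^{Md}$ is divided into $M$ blocks $u_i\in\mathbb R^d$ with Euclidean lengths $|u_i|$, and $\|u\|_q^q=\sum_i|u_i|^q$. Throughout, we assume

$$\ker A\cap\ker D=\{0\},\qquad\text{and either } b=0 \text{ or } A=0. \tag{2}$$

The first condition makes the least-squares step of the algorithms well defined. If $b=0$, $A$ is a blur and $D$ is the discrete gradient, then (1) is the hyper-Laplacian, or $TV^q$, deconvolution model [2, 3]. It is anisotropic for $d=1$ and isotropic for $d=2$. The case $A=0$ contains $L_q$ regression and, after parametrizing the feasible set, $L_q$ minimization under exact linear constraints.

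For $D=I$, iterative thresholding decreases the objective at every step, and its convergence is well understood [1, 4, 5, 6, 7]. Zhang and Ye [1] were motivated by the success of $q=2/3$ in the deconvolution experiments of Cao et al. [3]. Those experiments, however, penalize the gradient, for which the proximal map of the penalty has no closed form. One therefore introduces a variable $w\approx Dx$ and thresholds $w$. The coupling is enforced by an increasing quadratic penalty [2, 3] or by ADMM, also called split Bregman [8, 9]. Neither method is a descent method for (1).

The standard convergence theorems for nonconvex ADMM [10, 11, 12] control the multiplier through a smooth term. For (1), this requires $D$ to be surjective, whereas the two-dimensional gradient has about twice as many rows as columns. Barber and Sidky [13] dispense with smoothness under restricted strong convexity, but (1) typically has many separated local minimizers. Zhang and Luo [14] treat smooth objectives with linear and box constraints by a modified ADMM; see also [15] for a recent study of fixed-parameter ADMM. Geometrically increasing penalties force the iterates to converge [16], but do not make the limit stationary. Convergent methods for $TV^q$ have instead used smoothing [17], prescribed shrinking of the support [18], or an augmented Lagrangian with inner solves [19]. A recent difference-of-convex approach is given in [20].

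We address three questions about the unmodified splitting algorithms:

(i) whether the edge set, that is, the support of $w$, eventually stops changing;

(ii) whether the whole sequence converges to a stationary point;

(iii) when the limit is a local minimizer, and how fast it is approached.

Theorems 1, 2 and 3 answer these questions. To our knowledge, Theorem 2 is the first convergence theorem for the unmodified ADMM on (1) that assumes neither surjectivity, nor restricted convexity, nor any property of the iterates.

The main difficulty is (i). In [1, 4, 5], the support stabilizes because descent makes successive differences tend to zero. Here every jump of the discontinuous thresholding map can increase the augmented Lagrangian, so we must identify the support before any descent is available. We show that each flat $\{x:(Dx-b)_Z=0\}$ has a thin trapping neighborhood, which the iterates can leave only by approaching a smaller flat. Choosing the widths of these neighborhoods in geometric progression forces the iterates to settle in one of them. Thus the support shrinking imposed in [18] occurs by itself.

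Section 2 introduces the algorithms and proves identification. Section 3 proves convergence, and Section 4 treats local minimality and the linear rate. Section 5 examines the hypotheses through examples, and Section 6 concludes.

We use the following notation. The Euclidean norm is $\|\cdot\|$, and $P_U$ is the orthogonal projector onto a subspace $U$. For $S\subset\{1,\dots,M\}$, the vector $u_S$ is obtained from $u$ by setting the blocks outside $S$ to zero, and $E_S=\{u:u=u_S\}$. The *data* are $A,D,y,b,\lambda,q$ and the block structure. Constants in $O(\cdot)$ depend only on the data. We put $c=\lambda q/2$.

## 2. Splitting algorithms with $L_q$ thresholding

### 2.1. The thresholding operator

Let

$$H_{\lambda\mu}(z)=\operatorname*{argmin}_w\big\{\|w-z\|^2+\lambda\mu\|w\|_q^q\big\}.$$

Ties may be broken arbitrarily. Each block of a minimizer is a nonnegative multiple of $z_i$. The known scalar description of this operator [6], [5, Lemma 2] therefore gives the following lemma.

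**Lemma 1.** Put $\eta_\mu=(\lambda\mu(1-q))^{1/(2-q)}$ and $\tau_\mu=\frac{2-q}{2-2q}\eta_\mu$. Let $w\in H_{\lambda\mu}(z)$ and $p=z-w$. Then

(1) $w_i=0$ if $|z_i|<\tau_\mu$, and $w_i$ is a nonzero analytic function of $z_i$ on $|z_i|>\tau_\mu$;

(2) if $w_i\ne0$, then $|w_i|\ge\eta_\mu$ and $p_i=c\mu|w_i|^{q-2}w_i$;

(3) in all cases, $|w_i|\le|z_i|$, $|p_i|\le\tau_\mu$ and $\langle w_i,p_i\rangle=c\mu|w_i|^q$.

For $q=2/3$, we recover the constants $\eta_\mu=(\lambda\mu/3)^{3/4}$ and $\tau_\mu=2\eta_\mu$ of [1]. Both $\tau_\mu$ and $\mu/\tau_\mu$ tend to zero with $\mu$, and $\mu\eta_\mu^q$ is a constant multiple of $\tau_\mu^2$.

A point $x$, with $u=Dx-b$, is *stationary* if some $\nu$ satisfies

$$A^T(Ax-y)+D^T\nu=0,\qquad \nu_i=c|u_i|^{q-2}u_i\quad\text{whenever }u_i\neq0. \tag{3}$$

Equivalently, $x$ is a critical point of the restriction of $C_\lambda$ to the affine space on which the zero blocks of $u$ remain zero. We call the Hessian of this restriction the *reduced Hessian*.

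### 2.2. The algorithms

Let $\mu_n>0$ and $\theta_n=\mu_{n+1}/\mu_n$. Starting from any $z^0$, define

$$\begin{aligned}
&w^n\in H_{\lambda\mu_n}(z^n),\qquad p^n=z^n-w^n,\\
&x^{n+1}=\operatorname*{argmin}_x\big\{\|y-Ax\|^2+\mu_{n+1}^{-1}\|Dx-b-w^n+\omega_np^n\|^2\big\},\\
&z^{n+1}=Dx^{n+1}-b+\omega_np^n.
\end{aligned}\tag{4}$$

The choice $\omega_n=0$ is *half-quadratic splitting*. The choice $\omega_n=\theta_n$ is *ADMM*, with multiplier $\nu^n=p^n/\mu_n$, for the augmented Lagrangian

$$\|y-Ax\|^2+\lambda\|w\|_q^q+2\langle\nu,Dx-b-w\rangle+\mu^{-1}\|Dx-b-w\|^2.$$

Every ADMM run with update order $x,w,\nu$ has the form (4) after its first iteration. The penalty parameter is $1/\mu_n$, and we assume

$$\mu_{n+1}\le\mu_n,\qquad \theta_n\to1,\qquad \sum_n\mu_n=\infty,\qquad \lim_n\mu_n<\bar\mu. \tag{5}$$

The number $\bar\mu>0$ depends only on the data. It is fixed by finitely many requirements in the proofs, each asking that $\mu$, $\tau_\mu$ or $\mu/\tau_\mu$ be smaller than a constant determined by the data.

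Every constant $\mu_n=\mu<\bar\mu$ satisfies (5). So do $\mu_n=1/\log(n+2)$ and $\mu_n=(n+1)^{-\beta}$ with $0<\beta\le1$, whatever the data. Discarding finitely many iterations, we suppose in the proofs that $\mu_n<\bar\mu$ for all $n$. We write $\tau_n=\tau_{\mu_n}$.

We first eliminate $x$. Let $V=\operatorname{range}D$, $\mathcal V=V-b$, $P=P_V$ and $P^\perp=I-P$. For $u\in\mathcal V$, let $X(u)$ minimize $\|y-Ax\|$ subject to $Dx-b=u$. By (2), $X$ is a well-defined affine map. Put

$$\phi(u)=\tfrac12\|y-AX(u)\|^2,$$

and extend $\phi$ to be constant along $V^\perp$. Then $\phi$ is a nonnegative convex quadratic, and $\nabla\phi$ takes values in $V$. For $u\in\mathcal V$ and $h\in\ker D$,

$$C_\lambda(X(u)+h)=2\phi(u)+\lambda\|u\|_q^q+\|Ah\|^2,\qquad D^T\nabla\phi(u)=A^T(AX(u)-y). \tag{6}$$

Set $u^n=Dx^n-b$, so that $x^n=X(u^n)$. For every $a\in\mathcal V$, the optimality condition in (4) gives

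$$u^{n+1}-a=P(w^n-a-\omega_np^n)-\mu_{n+1}\nabla\phi(u^{n+1}), \tag{7}$$

$$z^{n+1}-a=P(w^n-a)+\omega_nP^\perp p^n-\mu_{n+1}\nabla\phi(u^{n+1}). \tag{8}$$

**Lemma 2.** Under (5), there is a constant $B$, depending only on the data, such that $\|\nabla\phi(u^{n+1})\|\le B$ for all large $n$.

**Proof.** If $A=0$, take $B=0$. Otherwise $b=0$, and we use (8) with $a=0$. We may assume $\mu_n\le1$ and $\sqrt M\tau_n\le1$, so that $\|p^n\|\le1$. By Lemma 1 (3),

$$\|z^{n+1}+\mu_{n+1}\nabla\phi(u^{n+1})\|^2\le\|w^n\|^2+\|p^n\|^2=\|z^n\|^2-2c\mu_n\|w^n\|_q^q.$$

Let $\phi_1=\max_{\|v\|\le1}\phi(v)$. Since $z^{n+1}=u^{n+1}+\omega_np^n$, convexity gives

$$\langle z^{n+1},\nabla\phi(u^{n+1})\rangle\ge\phi(u^{n+1})-\phi(-\omega_np^n)\ge-\phi_1.$$

Using $\|w\|_q^q\ge\|w\|^q$, we obtain

$$\|z^{n+1}\|^2\le\|z^n\|^2-2\mu_n\big(c\|w^n\|^q-\phi_1\big).$$

Put $R_0=1+((\phi_1+1)/c)^{1/q}$ and $R^2=R_0^2+2\phi_1$. If $\|z^n\|\ge R_0$, the squared norm decreases by at least $2\mu_n$. Otherwise $\|z^{n+1}\|\le R$. Since $\sum\mu_n=\infty$, the sequence enters the ball of radius $R$ and stays there. Hence $\|u^{n+1}\|\le R+1$ for all large $n$. ∎

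### 2.3. Identification of the edge set

For $Z\subset\{1,\dots,M\}$, write $S$ for its complement and put

$$\mathcal V_Z=\mathcal V\cap E_S,\qquad L=V\cap E_S,\qquad K=V^\perp\cap E_Z,\qquad W=(L\oplus K)^\perp.$$

Call $Z$ *admissible* if $\mathcal V_Z\neq\emptyset$. In that case, $L$ is the direction space of $\mathcal V_Z$. The space $K$ accounts for the nonuniqueness of the multiplier in (3).

The spaces $L,K,W$ are mutually orthogonal, and they are invariant under $P$ and under $v\mapsto v_S$. The quadratic form $\|P^\perp v_S\|^2+\|Pv_Z\|^2$ vanishes exactly on $L\oplus K$. As there are finitely many sets $Z$, some $\sigma\in(0,1)$ satisfies

$$\|P^\perp v_S\|^2+\|Pv_Z\|^2\ge\sigma^2\|P_Wv\|^2\qquad\text{for all }Z\text{ and }v. \tag{9}$$

Consequently, the map $Tv=Pv_S+P^\perp v_Z$ satisfies

$$\|Tv\|\le\gamma\|v\|\quad(v\in W),\qquad \gamma=\sqrt{1-\sigma^2}. \tag{10}$$

This is the familiar contraction of the Douglas–Rachford operator for two subspaces [21].

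If $Z$ is admissible, applying (9) to $z_S-a$ with $a\in\mathcal V_Z$ gives

$$\operatorname{dist}(z,\mathcal V_Z)\le\sigma^{-1}\big(\operatorname{dist}(z,\mathcal V)+2\|z_Z\|\big). \tag{11}$$

If $Z$ is not admissible, the affine spaces $\mathcal V$ and $E_S$ are a positive distance apart. Hence some $\delta_*>0$ satisfies

$$\operatorname{dist}(z,\mathcal V)+\|z_Z\|\ge\delta_*\qquad\text{for all }z\text{ and all inadmissible }Z. \tag{12}$$

Choose $\delta_0\in(0,\delta_*/3)$ such that $B\le2c\sqrt M\delta_0^{q-1}$, and define

$$\varepsilon=\Big(\frac{\sigma}{16\sqrt M}\Big)^{1/(1-q)},\qquad \delta_j=\delta_0\Big(\frac{\varepsilon\sigma}{5}\Big)^j\quad(0\le j\le M). \tag{13}$$

These constants do not depend on $\bar\mu$. For admissible $Z$, let $a^n$ be the projection of $z^n$ onto $\mathcal V_Z$, and put

$$\rho_n=\|z^n-a^n\|,\qquad \alpha_n=\|P_W(z^n-a^n)\|,\qquad \kappa_n=\|P_K(z^n-a^n)\|.$$

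Thus $\rho_n^2=\alpha_n^2+\kappa_n^2$. The next lemma is the trapping estimate.

**Lemma 3.** Let $Z$ be admissible, $j=|S|$ and $G=4c\sqrt M\delta_j^{q-1}$. Suppose that

$$\|\nabla\phi(u^{n+1})\|\le B,\qquad \rho_n\le\varepsilon\delta_j,\qquad |z_i^n|\ge\delta_j\quad(i\in S).$$

Then, with constants $c_1,c_2>0$ depending only on the data,

(1) $\rho_{n+1}\le\varepsilon\delta_j$;

(2) if $\rho_n\ge2\sqrt M\tau_n$, then $\rho_{n+1}^2\le\rho_n^2-c_1\mu_n\rho_n^q$;

(3) if $w_Z^n\ne0$, then $\rho_{n+1}^2\le\rho_n^2-2c_2\tau_n^2$;

(4) if $w_Z^n=0$, then $\kappa_{n+1}\le\theta_n\kappa_n$ and $\alpha_{n+1}\le\gamma\alpha_n+G\mu_n$.

**Proof.** Omit the index $n$ and put $v=z-a$. Then $v\perp L$ and $v_Z=w_Z+p_Z$. Since $w-a=v_S+w_Z-p_S$, Eq. (8) becomes $z^{n+1}-a=e+\xi$, where

$$e=P(v_S+w_Z)+\omega P^\perp p_Z,\qquad \xi=(\omega P^\perp-P)p_S-\mu_{n+1}\nabla\phi(u^{n+1}).$$

We have $e\perp L$ and $\xi\perp K$. For small $\bar\mu$, we have $|w_i|\ge\delta_j/2$ on $S$. Lemma 1 (2) and the choice of $\delta_0$ then give $\|\xi\|\le G\mu$.

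Let $r\geq 0$ be defined by $r^2=\|P^\perp(v_S+w_Z)\|^2+\|Pp_Z\|^2$. By Lemma 1 (3),

$$\|e\|^2\le\|v_S\|^2+\|w_Z\|^2+\|p_Z\|^2-r^2\le\rho^2-2c\mu\|w_Z\|^q-r^2. \tag{14}$$

Replacing $\omega$ by $1$ cannot decrease $\|P_We\|$, and it turns $e$ into $Tv+(P-P^\perp)w_Z$. Moreover,

$$P^\perp v_S+Pv_Z=\big[P^\perp(v_S+w_Z)+Pp_Z\big]+(P-P^\perp)w_Z.$$

Hence (10) and (9) give

$$\|P_We\|\le\gamma\alpha+\|w_Z\|,\qquad \sigma\alpha\le r+\|w_Z\|. \tag{15}$$

Since $\langle e,\xi\rangle=\langle P_We,\xi\rangle$, it follows that

$$2\langle e,\xi\rangle\le\frac{2G\mu}{\sigma}\big(r+2\|w_Z\|\big)\le\frac{r^2}{2}+\frac{2G^2\mu^2}{\sigma^2}+c\mu\|w_Z\|^q.$$

The last step uses $\|w_Z\|^{1-q}\le(\varepsilon\delta_j)^{1-q}=c\sigma/(4G)$. Combining this with (14) and $\rho_{n+1}\le\|e+\xi\|$, we get

$$\rho_{n+1}^2\le\rho^2-c\mu\|w_Z\|^q-\frac{r^2}{2}+\frac{3G^2\mu^2}{\sigma^2}. \tag{16}$$

Put $c_1=\min\{c\sigma/16,\ \sigma^2\lambda(1-q)/64\}$, and define $c_2$ by $c_1\mu\eta_\mu^q=2c_2\tau_\mu^2$. Since $\mu/\tau_\mu\to0$, we may require the last term of (16) to be at most $c_1\mu\eta_\mu^q$. If $w_Z\ne0$, then $\|w_Z\|\ge\eta_\mu$, and assertion (3) follows.

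Next, $\kappa\le\|z_Z\|\le\|w_Z\|+\sqrt M\tau$. Thus (15) gives

$$\rho\le\sigma^{-1}\big(r+2\|w_Z\|\big)+\sqrt M\tau.$$

If $\rho\ge2\sqrt M\tau$, then either $r\ge\sigma\rho/4$ or $\|w_Z\|\ge\sigma\rho/8$. Also $\rho^{2-q}\ge\eta_\mu^{2-q}=\lambda(1-q)\mu$. In both cases,

$$c\mu\|w_Z\|^q+r^2/2\ge2c_1\mu\rho^q,$$

and (16) proves assertion (2).

Assertion (1) follows from assertion (2) when $\rho\ge2\sqrt M\tau$. Otherwise, for small $\bar\mu$,

$$\rho_{n+1}\le\rho+G\mu\le3\sqrt M\tau\le\varepsilon\delta_j.$$

Finally, suppose $w_Z=0$. Then $P_K(e+\xi)=\omega P_Kv$, and (15) gives $\|P_W(e+\xi)\|\le\gamma\alpha+G\mu$. Since $a^{n+1}-a\in L$ and $\omega\le\theta_n$, assertion (4) follows. ∎

**Theorem 1.** Assume (5). For both algorithms and every $z^0$, there is an admissible set $Z$ such that, for all large $n$,

$$\operatorname{supp}(w^n)=S,\qquad |z_i^n|\ge\delta_M\ \ (i\in S),\qquad \rho_n\le3\sqrt M\tau_n,\qquad \alpha_n=O(\mu_n).$$

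**Proof.** Choose $n_0\ge1$ such that the bound of Lemma 2 holds for $n\ge n_0$. Say that an admissible set $Z$ *captures* $z$ if

$$\operatorname{dist}(z,\mathcal V_Z)\le\varepsilon\delta_{|S|}.$$

By (8), $\operatorname{dist}(z^n,\mathcal V)\le\sqrt M\tau_{n-1}\le\varepsilon\delta_M$ for small $\bar\mu$. So the empty set captures $z^{n_0}$. Among all sets that capture at least one $z^n$ with $n\ge n_0$, choose a maximal set $Z$, and put $j=|S|$.

Suppose that $Z$ captures $z^n$, where $n\geq n_0$, and that $|z_i^n|<\delta_j$ for some $i\in S$. For $Z'=Z\cup\{i\}$, we then have

$$\operatorname{dist}(z^n,\mathcal V)\le\delta_j,\qquad \|z^n_{Z'}\|\le2\delta_j.$$

By (12), $Z'$ is admissible. By (11) and (13),

$$\operatorname{dist}(z^n,\mathcal V_{Z'})\le5\delta_j/\sigma=\varepsilon\delta_{j-1}.$$

Thus $Z'$ captures $z^n$, contradicting maximality. Lemma 3 therefore applies whenever $Z$ captures $z^n$. By Lemma 3 (1) and induction, it applies for all large $n$.

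If $\rho_n\ge2\sqrt M\tau_n$, Lemma 3 (2) and the concavity of $t^{1-q/2}$ give

$$\rho_{n+1}^{2-q}\le\rho_n^{2-q}-c_1\mu_n/2.$$

Since $\sum\mu_n=\infty$, we have $\rho_n<2\sqrt M\tau_n$ for infinitely many $n$.

Put $\Lambda=2G/(1-\gamma)$ and

$$\Phi_n=\tau_n^{-2}\big(\kappa_n^2+\max\{\alpha_n,\Lambda\mu_n\}^2\big).$$

Then $\rho_n^2\le\tau_n^2\Phi_n\le\rho_n^2+\Lambda^2\mu_n^2$. For small $\bar\mu$, we have $\Lambda^2\mu_n^2\le\min\{1,c_2\}\tau_n^2$. Hence $\Phi_n\le5M$ infinitely often.

Let $n$ be large, with $\Phi_n\le5M$, and note that $\tau_{n+1}\ge\theta_n\tau_n$. There are two cases.

If $w_Z^n=0$, Lemma 3 (4) gives

$$\alpha_{n+1}\le\tfrac{1+\gamma}{2}\max\{\alpha_n,\Lambda\mu_n\}\le\theta_n\max\{\alpha_n,\Lambda\mu_n\},$$

and consequently $\Phi_{n+1}\le\Phi_n$.

If $w_Z^n\ne0$, Lemma 3 (3) gives

$$\Phi_{n+1}\le\theta_n^{-2}(\Phi_n-c_2)\le\Phi_n-c_2/2.$$

Both cases use $\theta_n\to1$. It follows that $\Phi_n\le5M$ from some index on, and that the second case occurs only finitely often. This proves that eventually $w_Z^n=0$ and $\rho_n\le3\sqrt M\tau_n$. The blocks in $S$ are nonzero because $|z_i^n|\ge\delta_M>\tau_n$. Finally, Lemma 3 (4) gives $\limsup\alpha_n/\mu_n\le G/(1-\gamma)$. ∎

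## 3. Convergence of the splitting algorithms

We can now state the main result.

**Theorem 2.** For every problem (1) satisfying (2), there is $\bar\mu>0$ such that the following hold for every schedule satisfying (5) and every initial point.

(1) For ADMM, the sequence $(x^n,w^n,\nu^n)$ converges to a limit $(x^*,Dx^*-b,\nu^*)$ satisfying the stationarity condition (3). In particular, this holds for every fixed penalty larger than $1/\bar\mu$.

(2) For half-quadratic splitting with $\mu_n\asymp n^{-\beta}$, $1/2<\beta\le1$, the sequence $(x^n,w^n)$ converges to $(x^*,Dx^*-b)$, where $x^*$ is stationary.

In both cases, $\operatorname{supp}(w^n)=\operatorname{supp}(Dx^*-b)$ for all large $n$.

To prepare the proof, fix the set $Z$ of Theorem 1 and consider only large $n$. Define

$$\psi(u)=\frac\lambda2\sum_{i\in S}|u_i|^q,\qquad F=\phi+\psi,\qquad g(s)=P_L\nabla F(s).$$

Thus $g$ is the gradient of $F|_{\mathcal V_Z}$. Let $s^n$ be the projection of $w^n$ onto $\mathcal V_Z$, and put $g_n=g(s^n)$. Theorem 1 gives $\|w^n-s^n\|\le4\sqrt M\tau_n$. Hence, for small $\bar\mu$,

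$$|w_i^n|,\ |s_i^n|\ge3\delta_M/4\qquad(i\in S). \tag{17}$$

On the region where $|u_i|\ge\delta_M/2$ for all $i\in S$, the function $\psi$ agrees with a function whose gradient has the blocks $c\max\{|u_i|,\delta_M/2\}^{q-2}u_i$. That gradient is globally Lipschitz. We may therefore use Lipschitz and descent estimates for $F$ between any points of this region, with constants depending only on the data.

The orthogonal complement of $P(E_Z)$ in $V$ is $L$, and the kernel of $P|_{E_Z}$ is $K$. So there is a unique $\pi(s)\in E_Z\cap W$ with

$$P\big(\nabla F(s)+\pi(s)\big)=g(s). \tag{18}$$

It depends linearly on $\nabla F(s)$, so it is Lipschitz on the same region. If $g(s^*)=0$, then (6) and (18) show that $X(s^*)$ is stationary, with multiplier $\nabla\psi(s^*)+\pi(s^*)$.

We use the following form of the standard Łojasiewicz argument [22, 7].

**Lemma 4.** Let $e_n,h_n\ge0$, $h_n\to0$ and $\mathcal E_n=F(s^n)+h_n$. Suppose that, for some $C>0$, some $\vartheta_0\in(0,1)$ and all large $n$, we have $h_n^{\vartheta_0}\le Ce_n$ and

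$$\mathcal E_n-\mathcal E_{n+1}\ge C^{-1}\mu_{n+1}(\|g_n\|+e_n)^2,\qquad \|s^{n+1}-s^n\|\le C\mu_{n+1}(\|g_n\|+e_n).$$

Then $s^n$ converges to a point $s^*$ with $g(s^*)=0$.

**Proof.** The sequence $\mathcal E_n$ decreases to a limit $F^*$, and $F(s^n)\to F^*$. Since $F$ is coercive on $\mathcal V_Z$, the cluster points of $s^n$ form a nonempty compact set. By (17), $F$ is analytic near this set.

Łojasiewicz's inequality says that near any point $\bar s$ of analyticity,

$$|F(s)-F(\bar s)|^\vartheta\le C'\|g(s)\|$$

for some $\vartheta\in(0,1)$ and $C'>0$. A finite cover of the cluster set gives $\vartheta\in[\vartheta_0,1)$ and $C''>0$ such that, for large $n$,

$$(\mathcal E_n-F^*)^\vartheta\le C''(\|g_n\|+e_n).$$

By concavity,

$$(\mathcal E_n-F^*)^{1-\vartheta}-(\mathcal E_{n+1}-F^*)^{1-\vartheta}\ge\frac{1-\vartheta}{CC''}\,\mu_{n+1}(\|g_n\|+e_n).$$

If $\mathcal E_n=F^*$, both sides vanish. Summing shows that $s^n$ converges and that $\sum\mu_{n+1}\|g_n\|<\infty$. Since $\sum\mu_n=\infty$, we have $g(s^*)=0$. ∎

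**Proof of Theorem 2.** (1) Define

$$t^n=(w^n-s^n)+\big(P_Wp_Z^n-\mu_n\pi(s^n)\big)\in W.$$

The two summands are $t_S^n$ and $t_Z^n$. They measure the infeasibility and the error in the multiplier. By Lemma 1 (2),

$$w^n=s^n+t_S^n,\qquad p^n=\mu_n\big(\nabla\psi(w^n)+\pi(s^n)\big)+t_Z^n+P_Kp^n. \tag{19}$$

Write $\mu=\mu_{n+1}=\omega_n\mu_n$ and $\Delta=s^{n+1}-s^n\in L$. Insert (19), for $n$ and $n+1$, into (8) with $a=s^n$. The $K$-component gives $P_Kp^{n+1}=\omega_nP_Kp^n$, so $P_K\nu^n$ is constant. The remaining components give

$$\begin{aligned}
\Delta+t^{n+1}={}&Pt_S^n+\omega_nP^\perp t_Z^n\\
&+\mu\big[P^\perp(\nabla\psi(w^n)+\pi(s^n))-\nabla\phi(u^{n+1})-\nabla\psi(w^{n+1})-\pi(s^{n+1})\big].
\end{aligned}\tag{20}$$

If all arguments in the bracket are replaced by $s^n$, the bracket equals $-g_n$, by (18). So the bracket is $-g_n+\chi_n$, where

$$\|\chi_n\|=O\big(\|t^n\|+\|t^{n+1}\|+\|\Delta\|+\|u^{n+1}-s^n\|\big).$$

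Similarly, (7) gives

$$u^{n+1}-s^n=P(t_S^n-\omega_nt_Z^n)-\mu g_n+O\big(\mu\|t^n\|+\mu\|u^{n+1}-s^n\|\big).$$

Eq. (20) also gives $\|\Delta\|+\|t^{n+1}\|\le2(\|t^n\|+\mu\|g_n\|+\mu\|\chi_n\|)$. For small $\bar\mu$, these three estimates imply

$$\|u^{n+1}-s^n\|+\|\chi_n\|=O\big(\|t^n\|+\mu\|g_n\|\big). \tag{21}$$

The vector $Pt_S^n+\omega_nP^\perp t_Z^n$ lies in $W$, and its norm is at most $\gamma\|t^n\|$ by (10). Projecting (20) onto $L$ and $W$, we obtain

$$\begin{aligned}
\|\Delta+\mu g_n\|&=O\big(\mu\|t^n\|+\mu^2\|g_n\|\big),\\
\|t^{n+1}\|&\le\gamma\|t^n\|+O\big(\mu\|t^n\|+\mu^2\|g_n\|\big).
\end{aligned}\tag{22}$$

Since $F(s^{n+1})\le F(s^n)+\langle g_n,\Delta\rangle+O(\|\Delta\|^2)$, Young's inequality gives, for small $\bar\mu$,

$$F(s^{n+1})\le F(s^n)-\frac\mu2\|g_n\|^2+O(\mu)\|t^n\|^2,$$

$$\|t^{n+1}\|^2\le\big(1-\sigma^2+O(\mu)\big)\|t^n\|^2+O(\mu^2)\|g_n\|^2.$$

After a further reduction of $\bar\mu$, the quantity $\mathcal E_n=F(s^n)+\|t^n\|^2$ therefore satisfies

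$$\mathcal E_n-\mathcal E_{n+1}\ge\frac{\mu_{n+1}}4\|g_n\|^2+\frac{\sigma^2}{2}\|t^n\|^2. \tag{23}$$

In particular, $t^n\to0$. Lemma 4 applies with $e_n=\|t^n\|$ and $h_n=\|t^n\|^2$. Thus $s^n\to s^*$ and $g(s^*)=0$. By (19) and (21), both $w^n$ and $u^n$ tend to $s^*$. Hence $x^n\to x^*=X(s^*)$, and (17) gives $\operatorname{supp}(s^*)=S$.

The second estimate in (22), together with $g_n\to0$ and $\theta_n\to1$, gives $t^n/\mu_n\to0$. By (19), $\nu^n$ converges to $\nabla\psi(s^*)+\pi(s^*)$ plus an element of $K$. This limit satisfies (3).

(2) The proof is given in Appendix A. ∎

**Remark 1.** Because of (13), the value of $\bar\mu$ supplied by the proof is exponentially small in $M$. We do not claim that it is sharp. Schedules with $\mu_n\to0$ can be used without knowing it.

## 4. Linear convergence rate

We now turn to question (iii). The fourth-derivative argument below adapts an idea of Hu et al. [23], who treated $D=I$. The measure argument follows the strategy of Lee et al. [24].

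**Theorem 3.** Let $x^*$ be the limit of ADMM in Theorem 2 (1).

(1) If the reduced Hessian at $x^*$ is positive definite, then $x^*$ is a strict local minimizer of $C_\lambda$. Moreover, there are $C,c_3>0$ such that

$$\|x^n-x^*\|\le C\exp\Big(-c_3\sum_{j\le n}\mu_j\Big).$$

For a fixed penalty, this rate is linear. If $d=1$, the hypothesis holds whenever $x^*$ is a local minimizer.

(2) Let $b=0$, and let $A$ be injective. For almost every $y$, every constant $\mu<\bar\mu$ and almost every $z^0$, the reduced Hessian at $x^*$ is positive definite.

**Proof.** Let $\mathcal H$ be the Hessian of $F|_{\mathcal V_Z}$ at $s^*$. By (2) and (6), it has the same nullity and the same number of negative eigenvalues as the reduced Hessian.

(1) Let $u\in\mathcal V$ be close to $s^*$, and let $s$ be its projection onto $\mathcal V_Z$. By (11), $\|u-s\|\le2\|u_Z\|/\sigma$. Hence, for some $C'$,

$$\phi(u)+\tfrac\lambda2\|u\|_q^q\ge F(s)-C'\|u_Z\|+\tfrac\lambda2\|u_Z\|^q.$$

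Since $\mathcal H$ is positive definite and $q<1$, the right side exceeds $F(s^*)$ unless $u=s^*$. By (6), $x^*$ is a strict local minimizer.

Near $s^*$, the quantities $F(s)-F(s^*)$, $\|g(s)\|^2$ and $\|s-s^*\|^2$ are comparable. Thus (23) gives, for some $c_3>0$ and all large $n$,

$$\mathcal E_{n+1}-F(s^*)\le(1-2c_3\mu_{n+1})\big(\mathcal E_n-F(s^*)\big).$$

The rate follows from (21) and $x^n=X(u^n)$.

Now let $d=1$, and let $x^*$ be a local minimizer. Then $\mathcal H$ is positive semidefinite. Suppose $\mathcal Hv=0$ for some nonzero $v\in L$. Along $v$, the first two derivatives of $F$ at $s^*$ vanish, and the fourth equals

$$\frac\lambda2q(q-1)(q-2)(q-3)\sum_{i\in S}|s_i^*|^{q-4}v_i^4<0.$$

Whatever the third derivative is, this contradicts local minimality.

(2) We proceed in three steps.

*Step 1: nondegeneracy.* For each $Z$, put $Y_Z=\{x:(Dx)_Z=0\}$. A point with zero set $Z$ is stationary exactly when the gradient of $\|Ax\|^2+\lambda\|Dx\|_q^q$ along $Y_Z$ equals $2P_{Y_Z}A^Ty$. Since $A$ is injective, the map $y\mapsto P_{Y_Z}A^Ty$ is onto $Y_Z$. By Sard's theorem, for almost every $y$, all stationary points have nonsingular reduced Hessians. Fix such a $y$.

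*Step 2: preimages of null sets.* Let $\mathcal T$ be the map $z^n\mapsto z^{n+1}$. Off the null set where some $|z_i|=\tau_\mu$, it is analytic, with derivative

$$\mathcal T'=I-\Gamma+(2\Gamma-I)H',\qquad \Gamma=D(D^TD+\mu A^TA)^{-1}D^T.$$

Injectivity of $A$ implies that $I-\Gamma$ is invertible. The matrix $H'$ is block diagonal. Its $i$-th block is zero if $|z_i|<\tau_\mu$, and otherwise equals

$$\big[I+k_i\big(I-(2-q)\hat z_i\hat z_i^T\big)\big]^{-1},\qquad \hat z_i=z_i/|z_i|,\quad k_i=c\mu|w_i|^{q-2}.$$

Fix the set of nonzero blocks and their directions $\hat z_i$. Then $\det\mathcal T'$ is a rational function of the variables $k_i$. This rational function tends to $\det(I-\Gamma)\neq0$ as all $k_i\to\infty$, so its zero set is null.

Each $k_i$ is a diffeomorphic function of $|z_i|$. By Fubini's theorem, $\mathcal T$ is a local diffeomorphism on an open set of full measure. Preimages of null sets under $\mathcal T$ are therefore null.

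*Step 3: saddle points.* Suppose $z^n\to z^*$, with identified set $Z$, and suppose $\mathcal H$ has a negative eigenvalue. Let $\mathcal T_Z$ be the iteration map with $w_Z$ forced to be zero. It is analytic near $z^*$, fixes $z^*$ and generates the tail of the sequence.

By (19), $(s,t,P_Kp)$ are local coordinates near $z^*$. The derivation of (23) used only (7), (8), (19) and the Lipschitz estimates. Thus (23) holds for one step of $\mathcal T_Z$ from any point near $z^*$.

Let $J=\mathcal T_Z'(z^*)$. For a tangent vector $\zeta$ with $(s,t)$-components $(\dot s,\dot t)$, put

$$Q(\zeta)=\tfrac12\langle\mathcal H\dot s,\dot s\rangle+\|\dot t\|^2.$$

Expanding (23) to second order and using the invertibility of $\mathcal H$, we find $c_4>0$ such that

$$Q(J\zeta)\le Q(\zeta)-\tfrac\mu4\|\mathcal H\dot s\|^2-\tfrac{\sigma^2}{2}\|\dot t\|^2\le Q(\zeta)-c_4|Q(\zeta)|.$$

Choose $\zeta$ with $Q(\zeta)<0$. Then $-Q(J^n\zeta)$ grows geometrically, so $J$ has an eigenvalue of modulus greater than one.

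Let $E^+\ne\{0\}$ and $E^-$ be the spectral subspaces of $J$ for moduli greater than one and at most one, respectively. Equip them with adapted norms. On a small closed ball about $z^*$, the map $\mathcal T_Z-J$ has an arbitrarily small Lipschitz constant. For the difference $\zeta$ of two orbits in this ball, the condition $\|\zeta^+\|\ge\|\zeta^-\|$ is then preserved, and under it $\|\zeta^+\|$ grows geometrically.

Hence the closed set of points whose $\mathcal T_Z$-orbits stay in the ball meets each translate of $E^+$ at most once. It is null by Fubini's theorem. For each $Z$, countably many such balls have interiors covering all possible limits $z^*$ of this type. By Step 2, the corresponding initial points form a null set. Together with Step 1, this proves the assertion. ∎

## 5. Examples

We give three exact examples concerning the choice of the penalty. Each is valid for all $q\in(0,1)$ and $\lambda>0$.

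**Example 1 (a threshold is necessary).** Fix any $\mu>0$. Take $N=d=1$, $A=1$, $b=0$ and $D=(1,\epsilon)^T$, where

$$y>2\tau_\mu/\mu,\qquad 0<\epsilon<\min\{1,\eta_\mu/y\}.$$

A limit $(x,w,p)$ of ADMM with $\mu_n=\mu$ would satisfy $w=Dx$ and $\mu(y-x)=p_1+\epsilon p_2$. If $x=0$, this contradicts $|p_i|\le\tau_\mu$. If $x\ne0$, both $p_i$ have the sign of $x$, so $0<x<y$. But then $0<w_2<\eta_\mu$, contradicting Lemma 1.

Thus ADMM fails to converge from every initial point. The singular values of $A$ and $D$ lie in $[1,\sqrt2]$, so bounds on singular values alone cannot determine a valid threshold.

**Example 2 (summable schedules fail).** Take $N=M=d=1$, $A=D=1$ and $y=b=0$. The only stationary point is $0$. Let $\mu_n$ be nonincreasing, with $\Sigma=\sum\mu_n<\infty$. As long as $z^n\ge1+\tau_0$, both algorithms satisfy

$$z^{n+1}\ge\frac{w^n}{1+\mu_{n+1}}\ge\frac{z^n}{1+\mu_{n+1}}-c\mu_n.$$

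If $e^{-\Sigma}z^0-c\Sigma\ge1+\tau_0$, induction gives $z^n\ge1+\tau_0$ and $x^{n+1}\ge1$ for all $n$. So the condition $\sum\mu_n=\infty$ cannot be removed. In particular, indefinite geometric growth of the penalty does not ensure stationarity.

**Example 3 (a very large penalty creates no new edges).** Start ADMM from $z^0=Dx^0-b$, and let $Z_0$ be the set of zero blocks of $z^0$. In Lemma 2, replace $R$ by $\max\{R,\|z^0\|\}$. For every sufficiently small constant $\mu$, the resulting gradient bound holds from $n=0$.

Since $Z_0$ captures $z^0$, the maximal set in the proof of Theorem 1 can be chosen to contain $Z_0$. Hence

$$\operatorname{supp}(Dx^*-b)\subset\operatorname{supp}(Dx^0-b).$$

This is a reason to begin with a small penalty and increase it, as (5) permits.

## 6. Conclusion

We have proved convergence of the unmodified ADMM for $L_q$ regularization with an arbitrary analysis operator, including isotropic and anisotropic $L_{2/3}$ deconvolution. The result covers every initial point and every sufficiently large fixed penalty, as well as slowly increasing penalties. The same mechanism gives convergence of half-quadratic splitting. The infinite slope of the penalty at zero traps the iterates near one edge pattern, and the problem becomes smooth once that pattern is identified.

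It remains open whether $1/\bar\mu$ can be bounded polynomially in the number of pixels for the discrete gradient. Our results also leave open the endpoint $q=0$, and convergence of the whole half-quadratic sequence for $\beta\le1/2$.

## Appendix A. The proof of Theorem 2 (2)

**Proof.** Here $\omega_n=0$, so $z^n=u^n\in\mathcal V$ and $\kappa_n=0$ for $n\ge1$. Theorem 1 gives $\rho_n=\alpha_n=O(\mu_n)$. For large $n$, we have $p_Z^n=z_Z^n$ and $p_S^n=\mu_n\nabla\psi(w^n)$. Therefore

$$\|u^n-w^n\|=\|p^n\|=O(\mu_n),\qquad \|w^n-s^n\|\le\rho_n+\|p^n\|=O(\mu_n). \tag{A.1}$$

Write $\mu=\mu_{n+1}$. Projecting (8) onto $L$ gives

$$s^{n+1}-s^n=-\mu P_L\big(\nabla\phi(u^{n+1})+\nabla\psi(w^{n+1})\big).$$

By Lemma 2 and (17), the right side is $O(\mu)$. By (A.1), both $u^{n+1}$ and $w^{n+1}$ are then within $O(\mu)$ of $s^n$. Hence

$$s^{n+1}-s^n=-\mu g_n+O(\mu^2).$$

The descent estimate for $F$ now gives a constant $c_5>0$ such that, for large $n$,

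$$F(s^{n+1})\le F(s^n)-\frac\mu2\|g_n\|^2+c_5\mu^3. \tag{A.2}$$

Put $e_n=\mu_{n+1}$ and $h_n=2c_5\sum_{j>n}\mu_j^3$. By (A.2), the quantity $\mathcal E_n=F(s^n)+h_n$ satisfies

$$\mathcal E_n-\mathcal E_{n+1}\ge\mu\big(\tfrac12\|g_n\|^2+c_5e_n^2\big).$$

Furthermore, $h_n\asymp n^{1-3\beta}$. Thus $h_n^{\vartheta_0}\asymp e_n$ for $\vartheta_0=\beta/(3\beta-1)$, which is less than one because $\beta>1/2$.

Lemma 4 gives $s^n\to s^*$ with $g(s^*)=0$. By (A.1), $w^n\to s^*$ and $x^n\to X(s^*)$. This point is stationary by (6) and (18), and $\operatorname{supp}(s^*)=S$ by (17). ∎
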